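\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\large\bf A Short Proof of Practical Exponential Convergence\\
for the Grushkovskaya--Zuyev Extremum Seeking Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grushkovskaya and Zuyev designed an extremum seeking controller for driftless systems whose control vector fields and first-order Lie brackets span the state space. For quadratic-like costs and suitably separated time scales, they showed that the sampled solutions starting in a ball around the minimizer approach any prescribed neighborhood of it exponentially. We give a short, self-contained proof of this theorem. Both time scales are treated by one elementary lemma, which reads a Lie bracket off a Fourier coefficient. No second derivatives occur, so the proof applies to $C^1$ vector fields and costs, and to generating functions that are $C^1$ away from the optimal value and merely continuous at it.
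\end{abstract}

\section{Introduction}

An extremum seeking controller has to bring a system close to the minimizer of a cost function using measured values of that function, with no access to its gradient. When the plant is dynamic, the usual analysis combines averaging with singular perturbations and presupposes a stable steady state for each frozen input~\cite{Kr00,Durr17}. For a nonholonomic plant, such steady states cannot be created by regular time-invariant feedback~\cite{Bro83}. They can be created by sampled oscillating feedback~\cite{Zu16}, but this brings in a second fast oscillation.

Grushkovskaya and Zuyev~\cite{GZ20} coupled a feedback of this kind with the extremum seeking law of~\cite{GZE18}. Their main result, \cite[Theorem~1]{GZ20}, gives practical exponential convergence for quadratic-like costs under a first-order bracket rank condition. The proof comes with four auxiliary lemmas and passes through four intermediate statements. It expands each of the two subsystems in a Chen--Fliess series, and one of the remainders contains iterated Lie derivatives evaluated along two different trajectories. We know of no other proof of this theorem. A different controller for nonholonomic systems is studied in~\cite{Su20}, and general averaging results for several time scales can be found in~\cite{AT22}.

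The purpose of this note is to prove the full theorem by first-order calculus. The simplification has four sources.
\begin{itemize}
\item The displacement over one period is a sum of Fourier coefficients, and these can be computed from a linearization. One lemma of this kind serves both subsystems, so no series or iterated integrals are needed.
\item The plant acts on the optimizer as an additive disturbance, which uniform continuity makes as small as we please. This removes the mixed Lie derivatives.
\item The dynamics near the minimizer need not be analyzed. A period that visits a small sublevel set ends close to that set, because the period is short.
\item The convergence estimate itself keeps the solution in the domain. One continuation argument therefore replaces the family of nested sets.
\end{itemize}
Several hypotheses of~\cite{GZ20} turn out to be unnecessary, and we state the theorem without them.

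The controller, the plan of proving tracking first and descent second, and the case distinction by the size of the cost are due to~\cite{GZ20}. The recursion for the tracking error appears there and in~\cite{GZ19}. That fast sinusoids generate Lie brackets is classical~\cite{KJ87,Liu97} and was brought to extremum seeking in~\cite{Durr13}; our lemma is a one-period $C^1$ form of this fact. The idea of staying away from a nonsmooth minimizer goes back at least to~\cite{SK14}, and disturbances in Lie bracket approximations are studied in~\cite{LEM22}. Our contribution is the short route through these ideas. No result of the cited papers is used in the proof.

Section~\ref{sec_prel} describes the problem and outlines the argument. Section~\ref{sec_main} contains the controller and the theorem, Section~\ref{sec_ex} gives an example, and Section~\ref{sec_concl} concludes. The lemma is proved in Appendix~\ref{app_A} and the theorem in Appendix~\ref{app_B}.

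\section{Preliminaries}\label{sec_prel}

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $\delta_{ij}$ for the Kronecker symbol. The open ball with center $x$ and radius $r$ is $B_r(x)$, and its closure is $\overline{B_r(x)}$. The distance to the empty set is $+\infty$. The Lie bracket of two vector fields is $[p,q]=\frac{\partial q}{\partial x}p-\frac{\partial p}{\partial x}q$.

Solutions are understood in the sampling sense of~\cite{Clar97,Zu16,GZ20}. For $\varepsilon>0$, put $t_j=j\varepsilon$ and $I_j=[t_j,t_{j+1})$, $j=0,1,2,\dots$

\begin{definition}
A $\pi_\varepsilon$-solution of $\dot x=f(x,u)$, $\dot\xi=g(x,\xi,t)$ under the feedback $u=\varphi(x,\xi,t)$ is an absolutely continuous pair $(x(t),\xi(t))$ such that, on every $I_j$,
$$
\dot x(t)=f\big(x(t),\varphi(x(t_j),\xi(t_j),t)\big),\qquad \dot\xi(t)=g(x(t),\xi(t),t).
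$$
\end{definition}

\subsection{Problem statement \& Main idea}

Let $D\subseteq\mathbb R^n$ be open. The plant is
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad y=J(x),\qquad x\in D,
\end{equation}
with the control $u\in\mathbb R^m$ and the measured cost $y\in\mathbb R$. We are given index sets $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$, $|S_1|+|S_2|=n$, for which the matrix
\begin{equation}\label{rank}
\mathcal F(x)=\Big(\big(f_i(x)\big)_{i\in S_1}\ \ \big([f_{i_1},f_{i_2}](x)\big)_{(i_1,i_2)\in S_2}\Big)
\quad\text{is invertible for all }x\in D.
\end{equation}
The cost attains its minimum $J^*$ at a point $x^*\in D$.

\begin{problem}
Steer~\eqref{sys} into a prescribed neighborhood of $x^*$ and keep it there. The controller may use the fields $f_i$, the state $x$ and the output $y$, but neither $x^*$ nor a formula for $J$.
\end{problem}

The controller of~\cite{GZ20} has an internal state $\xi$ and two periods, $\varepsilon$ and $\mu$. Our proof applies the same one-period formula to each of them.

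(1) \underline{Tracking.} In time $\varepsilon$, the state $x$ moves by $-\varepsilon\gamma_1(x-\xi)+o(\varepsilon)$. The speed of $\xi$ has a bound independent of the gain $\gamma_1$. Hence a large gain keeps $x$ as close to $\xi$ as we wish.

(2) \underline{Descent.} Once $x$ is close enough to $\xi$, the state $\xi$ moves in time $\mu$ by $-\mu\gamma_2\nabla J(\xi)+o(\mu)$, provided that it stays away from $x^*$. This is a step of gradient descent.

\section{Main results}\label{sec_main}

\subsection{Control design}

We use the closed-loop system of~\cite{GZ20} without change:
\begin{equation}\label{loop}
\dot x=\sum_{i=1}^m u_if_i(x),\quad u_i=\varphi_i^\varepsilon(x,\xi,t),\qquad
\dot\xi=g(J(x),t),\qquad x(0)=\xi(0)=x^0.
\end{equation}
The tracking feedback is
\begin{equation}\label{cont}
\begin{aligned}
\varphi_i^\varepsilon(x,\xi,t)={}&\sum_{i_1\in S_1}a_{i_1}\delta_{ii_1}\\
&+\sum_{l=(i_1,i_2)\in S_2}\sqrt{\frac{4\pi\kappa_l|a_l|}{\varepsilon}}
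\Big(\delta_{ii_1}\operatorname{sign}(a_l)\cos\frac{2\pi\kappa_lt}{\varepsilon}
+\delta_{ii_2}\sin\frac{2\pi\kappa_lt}{\varepsilon}\Big),
\end{aligned}
\end{equation}
where the $\kappa_l$ are pairwise distinct positive integers and the coefficients form the vector
\begin{equation}\label{a}
a=\big((a_i)_{i\in S_1}\ (a_l)_{l\in S_2}\big)^\top=-\gamma_1\mathcal F^{-1}(x)(x-\xi),\qquad\gamma_1>0.
\end{equation}
The extremum seeking law is
\begin{equation}\label{g}
g(y,t)=\sum_{j=1}^n\sqrt{\frac{4\pi k_j}{\mu}}
\Big(g_j(y)\cos\frac{2\pi k_jt}{\mu}+g_{j+n}(y)\sin\frac{2\pi k_jt}{\mu}\Big)e_j,
\end{equation}
where the $k_j$ are pairwise distinct positive integers. For some $\gamma_2>0$, the generating functions satisfy
\begin{equation}\label{wr}
g_j(y)g_{j+n}'(y)-g_{j+n}(y)g_j'(y)=-\gamma_2,\qquad y\in J(D\setminus\{x^*\}),\quad j=1,\dots,n.
\end{equation}
This is the relation $[g_j,g_{j+n}]=-\gamma_2$ of~\cite{GZ20}. It holds, in particular, for the family $g_j=r_j\sin\phi_j$, $g_{j+n}=r_j\cos\phi_j$ with $r_j^2\phi_j'=\gamma_2$ considered there.

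\subsection{Stability conditions}

We require that, for some positive $\sigma_{11},\sigma_{12},\sigma_{21}$ and all $x\in D$,
\begin{equation}\label{J}
\begin{gathered}
\sigma_{11}\|x-x^*\|^2\le J(x)-J^*\le\sigma_{12}\|x-x^*\|^2,\\
\sigma_{21}(J(x)-J^*)\le\|\nabla J(x)\|^2.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm}
Suppose that:
\begin{itemize}
\item $f_1,\dots,f_m\in C^1(D;\mathbb R^n)$ satisfy~\eqref{rank};
\item $J\in C^1(D;\mathbb R)$ satisfies~\eqref{J};
\item $g_1,\dots,g_{2n}$ satisfy~\eqref{wr}, and each $g_j\circ J$ is continuous in $D$ and of class $C^1$ in $D\setminus\{x^*\}$.
\end{itemize}
Put $\beta=\sqrt{\sigma_{12}/\sigma_{11}}$ and $\lambda=\gamma_2\sigma_{21}/2$. Let $0<\delta<\sqrt{\sigma_{11}/\sigma_{12}}\,\operatorname{dist}(x^*,\partial D)$ and $\rho>0$. Then there are positive $\bar\mu$, $\bar\gamma_1(\mu)$ and $\bar\varepsilon(\gamma_1,\mu)$ with the following property. Whenever
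$$
0<\mu\le\bar\mu,\qquad\gamma_1\ge\bar\gamma_1(\mu),\qquad0<\varepsilon\le\bar\varepsilon(\gamma_1,\mu),\qquad x^0\in\overline{B_\delta(x^*)},
$$
system~\eqref{loop} has a unique $\pi_\varepsilon$-solution in $D\times D$ on $[0,\infty)$, and
\begin{equation}\label{decay}
\|x(t)-x^*\|\le\beta\|x^0-x^*\|e^{-\lambda t}+\rho\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

See Appendix~\ref{app_B} for the proof.

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem~1]{GZ20}. That theorem asserts~\eqref{decay} with some $\beta,\lambda>0$, for the same range of $\delta$ and the same order of parameters. Besides~\eqref{rank}, \eqref{wr} and~\eqref{J}, it assumes that $f_i,J\in C^2$ and that each $g_j\circ J$ is $C^2$ in $D\setminus\{x^*\}$ and Lipschitz on compact subsets of $D$. These conditions imply ours. Its further hypotheses, namely upper bounds on $\mathcal F^{-1}$, $\nabla J$ and the Hessian of $J$, and conditions on iterated Lie derivatives of $g_j\circ J$, are not needed. Taking $D$ open is no restriction, since the proof works inside the open ball of radius $\operatorname{dist}(x^*,\partial D)$ about $x^*$.
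\end{remark}

The argument in~\cite{GZ20} is written for $\mu/\varepsilon\in\mathbb N$ and $\xi(0)=x(0)$, and Remark~3 there says that both conditions can be dropped. We never use the first. The second is part of system~\eqref{loop}, and a few extra lines at the end of Appendix~\ref{app_B} remove it in the following form.

\begin{corollary}\label{cor}
Theorem~\ref{thm} remains true for independent initial values $x(0)=x^0$ and $\xi(0)=\xi^0$ in $\overline{B_\delta(x^*)}$, if $\|x^0-x^*\|$ in~\eqref{decay} is replaced by $r=\max\{\|x^0-x^*\|,\|\xi^0-x^*\|\}$.
\end{corollary}

\section{Example}\label{sec_ex}

As in~\cite{GZ20}, take the Brockett integrator on $D=\mathbb R^3$,
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_1x_2-u_2x_1,
$$
with $J(x)=\|x\|^2$. Here $[f_1,f_2]=(0,0,-2)^\top$, so~\eqref{rank} holds for $S_1=\{1,2\}$ and $S_2=\{(1,2)\}$. Condition~\eqref{J} holds with $\sigma_{11}=\sigma_{12}=1$ and $\sigma_{21}=4$. For $j=1,2,3$, choose
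$$
g_j(y)=y^{1/4}\sin(2\sqrt y),\qquad g_{j+3}(y)=y^{1/4}\cos(2\sqrt y).
$$
These functions satisfy~\eqref{wr} with $\gamma_2=1$. The composition $g_{j+3}(J(x))=\|x\|^{1/2}\cos(2\|x\|)$ is not Lipschitz at the origin, so \cite[Theorem~1]{GZ20} does not cover this choice. Theorem~\ref{thm} does. For any $\delta,\rho>0$, and $\mu,\gamma_1,\varepsilon$ chosen as it prescribes,
$$
\|x(t)\|\le\|x^0\|e^{-2t}+\rho\qquad\text{for }t\ge0,\ \|x^0\|\le\delta.
$$
Apart from $\rho$, this is exactly the decay of the gradient flow $\dot x=-\nabla J(x)$.

\section{Conclusions \& Future work}\label{sec_concl}

Under~\eqref{rank} and~\eqref{J}, the convergence theorem of~\cite{GZ20} reduces to one Fourier computation and two scalar recursions. The constants $\beta$ and $\lambda$ are those that~\eqref{J} gives for the flow $\dot x=-\gamma_2\nabla J(x)$. The thresholds $\bar\mu$, $\bar\gamma_1$ and $\bar\varepsilon$ depend on moduli of continuity of the data, and we have not tried to give formulas for them.

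The descent step uses the plant only through the smallness of $x-\xi$. To treat rank conditions with longer brackets, it would therefore suffice to prove a corresponding tracking estimate. We do not address the question raised in~\cite{GZ20} of whether the scheme can achieve asymptotic stability in the sense of Lyapunov.

\begin{thebibliography}{99}

\bibitem{AT22}
M.~Abdelgalil and H.~Taha.
\newblock Recursive averaging with application to bio-inspired 3D source seeking.
\newblock arXiv:2203.11928, 2022.

\bibitem{Bro83}
R.~W. Brockett.
\newblock Asymptotic stability and feedback stabilization.
\newblock In {\em Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{Clar97}
F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin.
\newblock Asymptotic controllability implies feedback stabilization.
\newblock {\em IEEE Trans. Autom. Control}, 42(10):1394--1407, 1997.

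\bibitem{Durr17}
H.-B. D\"urr, M.~Krsti\'c, A.~Scheinker, and C.~Ebenbauer.
\newblock Extremum seeking for dynamic maps using Lie brackets and singular perturbations.
\newblock {\em Automatica}, 83:91--99, 2017.

\bibitem{Durr13}
H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson.
\newblock Lie bracket approximation of extremum seeking systems.
\newblock {\em Automatica}, 49:1538--1552, 2013.

\bibitem{GZ19}
V.~Grushkovskaya and A.~Zuyev.
\newblock Stabilization of non-admissible curves for a class of nonholonomic systems.
\newblock arXiv:1904.07052, 2019.

\bibitem{GZ20}
V.~Grushkovskaya and A.~Zuyev.
\newblock Extremum seeking approach for nonholonomic systems with multiple time scale dynamics.
\newblock arXiv:2005.11370, 2020.

\bibitem{GZE18}
V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer.
\newblock On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties.
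\newblock {\em Automatica}, 94:151--160, 2018.

\bibitem{Kr00}
M.~Krsti\'c and H.-H. Wang.
\newblock Stability of extremum seeking feedback for general nonlinear dynamic systems.
\newblock {\em Automatica}, 36(4):595--601, 2000.

\bibitem{KJ87}
J.~Kurzweil and J.~Jarn\'ik.
\newblock Limit processes in ordinary differential equations.
\newblock {\em Z. Angew. Math. Phys.}, 38:241--256, 1987.

\bibitem{LEM22}
C.~Labar, C.~Ebenbauer, and L.~Marconi.
\newblock ISS-like properties in Lie-bracket approximations and application to extremum seeking.
\newblock {\em Automatica}, 136:110041, 2022.

\bibitem{Liu97}
W.~Liu.
\newblock An approximation algorithm for nonholonomic systems.
\newblock {\em SIAM J. Control Optim.}, 35(4):1328--1365, 1997.

\bibitem{SK14}
A.~Scheinker and M.~Krsti\'c.
\newblock Non-$C^2$ Lie bracket averaging for nonsmooth extremum seekers.
\newblock {\em J. Dyn. Syst. Meas. Control}, 136(1):011010, 2014.

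\bibitem{Su20}
R.~Suttner.
\newblock Extremum seeking control for a class of nonholonomic systems.
\newblock {\em SIAM J. Control Optim.}, 58, 2020.

\bibitem{Zu16}
A.~Zuyev.
\newblock Exponential stabilization of nonholonomic systems by means of oscillating controls.
\newblock {\em SIAM J. Control Optim.}, 54(3):1678--1696, 2016.

\end{thebibliography}

\appendix

\section{Auxiliary result}\label{app_A}

\begin{lemma}\label{lem}
Fix an open set $\Omega\subseteq\mathbb R^n$, a compact set $K\subset\Omega$ and a number $M>0$. For $l$ in a finite index set, fix fields $p_l,q_l\in C^1(\Omega;\mathbb R^n)$ and pairwise distinct positive integers $k_l$. For $T>0$, put $\omega_l=2\pi k_l/T$, and let $z:[0,T]\to K$ solve
\begin{equation}\label{osc}
\dot z=d(t)+\sum_l\sqrt{2\omega_l}\,\big(b_lp_l(z)\cos\omega_lt+c_lq_l(z)\sin\omega_lt\big),
\end{equation}
where $d$ is continuous, $b_l,c_l$ are constants, and $\|d(t)\|,|b_l|,|c_l|\le M$. Then, as $T\to0$,
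\begin{equation}\label{period}
z(T)=z(0)+\int_0^Td(t)\,dt+T\sum_lb_lc_l\,[p_l,q_l](z(0))+o(T),
\end{equation}
uniformly over all such $z$, $d$, $b_l$, $c_l$.
\end{lemma}

\begin{proof}
Absorb $b_l,c_l$ into $p_l,q_l$. On a compact neighborhood of $K$ in $\Omega$, the resulting fields and their Jacobians have a common bound and a common modulus of continuity. This makes all estimates below uniform. Let $p_l^0,q_l^0$ be the values of the fields at $z(0)$, and let $P_l,Q_l$ be their Jacobians there.

The right-hand side of~\eqref{osc} is $O(T^{-1/2})$, so $z(t)-z(0)=O(\sqrt T)$. Hence it changes only by $o(T^{-1/2})$ if we drop $d$ and freeze the fields at $z(0)$. Integration gives
$$
z(t)-z(0)=\sum_l\sqrt{2/\omega_l}\,\big(p_l^0\sin\omega_lt+q_l^0(1-\cos\omega_lt)\big)+o(\sqrt T).
$$
Insert this into $p_l(z(t))=p_l^0+P_l(z(t)-z(0))+o(\sqrt T)$. Up to $o(\sqrt T)$, the function $p_l(z(t))$ is then a $T$-periodic trigonometric polynomial. Since the frequencies are distinct, its coefficient of $\cos\omega_lt$ is $-\sqrt{2/\omega_l}\,P_lq_l^0$. In the same way, the coefficient of $\sin\omega_lt$ for $q_l(z(t))$ is $\sqrt{2/\omega_l}\,Q_lp_l^0$. By orthogonality,
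$$
\int_0^T\sqrt{2\omega_l}\,\big(p_l(z)\cos\omega_lt+q_l(z)\sin\omega_lt\big)\,dt
=T\big(Q_lp_l^0-P_lq_l^0\big)+o(T).
$$
As $Q_lp_l^0-P_lq_l^0=[p_l,q_l](z(0))$, summation over $l$ gives~\eqref{period}.
\end{proof}

By periodicity, the lemma applies equally on each interval $[jT,(j+1)T]$, uniformly in $j$.

\section{Proof of Theorem~\ref{thm}}\label{app_B}

\noindent\underline{\emph{Step 0.}} \emph{Localization.}

Put $V=J-J^*$ and $G_j=g_j\circ J$. Decreasing $\rho$ strengthens the claim, so we may assume that
$$
R:=\beta\delta+2\rho<\operatorname{dist}(x^*,\partial D).
$$
Then $B=\overline{B_R(x^*)}$ is a compact subset of $D$. On each $I_j$, the state $x$ solves an equation that is $C^1$ in $x$, and $\xi$ is obtained from $x$ by integration. Hence there is a unique $\pi_\varepsilon$-solution on a maximal interval $[0,t^*)$ on which $x(t),\xi(t)\in B_R(x^*)$. \emph{All times considered below lie in $[0,t^*)$.}

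The $G_j$ are bounded on $B$, so
\begin{equation}\label{speed}
\|\dot\xi(t)\|\le\nu/\sqrt\mu
\end{equation}
with a constant $\nu$ independent of $\mu$, $\gamma_1$, $\varepsilon$ and $x^0$.

\medskip
\noindent\underline{\emph{Step 1.}} \emph{The state $x$ tracks $\xi$; choice of $\bar\varepsilon(\gamma_1,\mu)$ and $\bar\gamma_1(\mu)$.}

Fix any $\mu,\gamma_1>0$ and put $w=x-\xi$. In this step, $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in $j$ and $x^0$. The coefficients~\eqref{a} are bounded on $B\times B$ by continuity. Hence $x$ and $w$ vary by $O(\sqrt\varepsilon)$ on each $I_j$.

On $I_j$ the vector $a$ is constant, and $x$ solves~\eqref{osc} with $T=\varepsilon$, $K=B$, $d(t)=\sum_{i\in S_1}a_if_i(x(t))$ and, for $l=(i_1,i_2)\in S_2$,
$$
k_l=\kappa_l,\quad p_l=f_{i_1},\quad q_l=f_{i_2},\quad b_l=\operatorname{sign}(a_l)\sqrt{|a_l|},\quad c_l=\sqrt{|a_l|}.
$$
Since $b_lc_l=a_l$ and $d(t)=d(t_j)+o(1)$, Lemma~\ref{lem} gives
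$$
x(t_{j+1})-x(t_j)=\varepsilon\mathcal F(x(t_j))\,a+o(\varepsilon)=-\varepsilon\gamma_1w(t_j)+o(\varepsilon).
$$
Choose $\bar\varepsilon(\gamma_1,\mu)\le1/\gamma_1$ so that, for $\varepsilon\le\bar\varepsilon$, this remainder has norm at most $\varepsilon$ and $w$ varies by at most $1/\gamma_1$ on each $I_j$. By~\eqref{speed},
\begin{equation}\label{rec}
\|w(t_{j+1})-(1-\varepsilon\gamma_1)w(t_j)\|\le\varepsilon\big(\nu/\sqrt\mu+1\big).
\end{equation}
As $w(0)=0$, induction yields $\|w(t_j)\|\le(\nu/\sqrt\mu+1)/\gamma_1$, and thus $\|w(t)\|\le(\nu/\sqrt\mu+2)/\gamma_1$.

For fixed $\mu$, this bound tends to zero as $\gamma_1\to\infty$. Since the $G_j$ are uniformly continuous on $B$, there is a $\bar\gamma_1(\mu)$ such that
\begin{equation}\label{track}
\|x(t)-\xi(t)\|\le\mu,\qquad\big\|g(J(x(t)),t)-g(J(\xi(t)),t)\big\|\le\mu
\end{equation}
whenever $\gamma_1\ge\bar\gamma_1(\mu)$ and $\varepsilon\le\bar\varepsilon(\gamma_1,\mu)$. We assume these two inequalities from now on.

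\medskip
\noindent\underline{\emph{Step 2.}} \emph{The cost decays along $\xi$.}

Now $o$ refers to $\mu\to0$. The plant enters only through~\eqref{speed} and~\eqref{track}, so every smallness condition on $\mu$ below is independent of $\gamma_1$, $\varepsilon$, $x^0$ and time. Put $\xi_s=\xi(s\mu)$ and $h=\sigma_{11}\rho^2/4$. We show by induction that, for all sufficiently small $\mu\le\min\{1,1/(2\lambda)\}$,
\begin{equation}\label{V}
V(\xi_s)\le e^{-2\lambda s\mu}\,V(\xi_0)+h,\qquad s=0,1,2,\dots
\end{equation}
This is clear for $s=0$. To pass from $s$ to $s+1$, consider the period $[s\mu,(s+1)\mu]$ and the compact set $K=\{z\in B:V(z)\ge h/2\}\subset D\setminus\{x^*\}$.

Suppose first that $\xi$ is outside $K$ at some time in this period. By~\eqref{speed}, $\xi_{s+1}$ is then within $\nu\sqrt\mu$ of a point of $B$ where $V<h/2$. For small $\mu$, uniform continuity gives $V(\xi_{s+1})\le h$, which implies~\eqref{V} for $s+1$.

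Otherwise $\xi$ stays in $K$. It solves~\eqref{osc} in $\Omega=D\setminus\{x^*\}$ with $T=\mu$, $b_l=c_l=1$, and
$$
p_l=G_le_l,\qquad q_l=G_{l+n}e_l,\qquad d(t)=g(J(x(t)),t)-g(J(\xi(t)),t),
$$
where $l=1,\dots,n$. Here $\|d\|\le\mu$ by~\eqref{track}, and $[p_l,q_l]=-\gamma_2\frac{\partial J}{\partial x_l}e_l$ by~\eqref{wr}. Lemma~\ref{lem} gives
$$
\xi_{s+1}=\xi_s-\mu\gamma_2\nabla J(\xi_s)+o(\mu).
$$
Since $\nabla J$ is uniformly continuous on $B$, it follows from~\eqref{J} that, for small $\mu$,
$$
V(\xi_{s+1})=V(\xi_s)-\mu\gamma_2\|\nabla J(\xi_s)\|^2+o(\mu)\le(1-2\lambda\mu)V(\xi_s)+2\lambda\mu h.
$$
As $0\le1-2\lambda\mu\le e^{-2\lambda\mu}$, we again obtain~\eqref{V} for $s+1$.

\medskip
\noindent\underline{\emph{Step 3.}} \emph{Choice of $\bar\mu$ and conclusion.}

Choose $\bar\mu$ so that, for all $\mu\le\bar\mu$, Step~2 applies and
$$
\nu\sqrt\mu+\mu+\beta\delta\lambda\mu\le\rho/2.
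$$
Taking square roots in~\eqref{V} and using~\eqref{J}, we get
$$
\|\xi_s-x^*\|\le\beta\|x^0-x^*\|e^{-\lambda s\mu}+\rho/2.
$$
Let $s\mu\le t<(s+1)\mu$. By~\eqref{speed} and~\eqref{track}, both $x(t)$ and $\xi(t)$ are within $\nu\sqrt\mu+\mu$ of $\xi_s$. Moreover, $e^{-\lambda s\mu}\le e^{-\lambda t}+\lambda\mu$. Therefore
$$
\max\{\|x(t)-x^*\|,\|\xi(t)-x^*\|\}\le\beta\|x^0-x^*\|e^{-\lambda t}+\rho\le R-\rho
\qquad\text{on }[0,t^*).
$$
The solution thus has bounded velocity and stays in a compact subset of $B_R(x^*)\times B_R(x^*)$. If $t^*$ were finite, it could be continued beyond $t^*$. Hence $t^*=\infty$, and~\eqref{decay} is proved.\qed

\bigskip
\begin{proof}[Proof of Corollary~\ref{cor}]
Inequality~\eqref{rec} does not use $w(0)=0$. With $\theta_j=(1-\varepsilon\gamma_1)^j\in[0,1]$, the same induction gives
$$
\|w(t)-\theta_jw(0)\|\le(\nu/\sqrt\mu+2)/\gamma_1,\qquad t\in I_j.
$$
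Here $\|w(0)\|\le2\delta$, and $\theta_j\le e^{-\gamma_1t_j}\le e^{1-\gamma_1\mu}$ if $t\ge\mu$. We can therefore choose $\bar\gamma_1(\mu)$ so that the displayed bound is at most $\mu$ and~\eqref{track} holds for $t\ge\mu$.

For small $\mu$, inequality~\eqref{V} holds for $s=1$ because $\|\xi_1-\xi_0\|\le\nu\sqrt\mu$. Starting the induction there, Steps~2 and~3 bound the distances of $x(t)$ and $\xi(t)$ from $x^*$ by $\beta re^{-\lambda t}+\rho$ for $t\ge\mu$.

For $t<\mu$, the points $\xi(t)$ and $x(t)$ are within $\nu\sqrt\mu+\mu$ of $\xi^0$ and $\xi^0+\theta_j(x^0-\xi^0)$, respectively. The latter two points are at distance at most $r\le\beta re^{-\lambda t}+\beta\delta\lambda\mu$ from $x^*$. So the same bound holds for $t<\mu$, and $t^*=\infty$ as before.
\end{proof}

\end{document}
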